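# A Short Analysis of Active Classifier Selection with Precision Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that triggers a visible action is often required to meet a minimum precision before its recall is considered. Bennett, Chickering, Meek and Zhu gave an adaptive algorithm for choosing such a classifier from $m$ candidates. Their guarantee has three parts: correctness, a label bound for round-robin sampling, and an expected label bound for pooled sampling. We prove all three. Both label bounds come from one deterministic observation: until the algorithm stops, some active classifier has both a large upper bound on reach and a wide confidence interval. The round-robin bound follows by counting, and the pooled bound follows from a Poisson tail estimate. The argument also removes the ratio of set sizes from the original pooled bound.

**Keywords:** precision constraints; model selection; sample complexity

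## 1. INTRODUCTION

A mail filter that hides legitimate messages will soon be switched off, however much spam it catches. Its designer may therefore fix a minimum precision and look for the candidate that catches the most spam subject to that minimum. Comparing candidates takes human labels, so the choice should be certified with few of them.

Bennett et al. [1] solve this problem by maintaining a confidence interval for each candidate's precision. Their main guarantee is stated in three theorems, each with a proof sketch. Correctness follows directly from the stopping rule, and our proof of that part is their argument written out. The substantial part is to show that the algorithm stops quickly, and this is the part we simplify.

The original analysis waits until all the relevant intervals are narrow. Under pooled sampling they shrink at different random rates. This leads to three sample sizes and a comparison of the largest and smallest acceptable classifiers. We instead examine a single classifier that prevents the algorithm from stopping. If it predicts few positives, it can compete only by having a high upper bound on precision, and then it needs correspondingly fewer labels. This offsets its lower sampling rate.

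The resulting analysis uses one sample size for both sampling routines. It never refers to the true precisions, and it does not need the confidence intervals or the eliminations to be correct.

## 2. PROBLEM SETTING

A finite corpus has unknown binary labels, which an oracle reveals on request. Candidate $i\in\{1,\dots,m\}$ predicts positive on a known nonempty set $PP_i$ of size $N_i$. Its *precision* $p_i$ is the fraction of positive items in $PP_i$. Its *reach* is $R_i=p_iN_i$, which is proportional to its recall.

The parameters are a precision threshold $\theta$ (called $PT$ in [1]), slacks $\gamma\in[0,\theta]$ and $\epsilon\in(0,1]$, an error probability $\delta\in(0,1)$, and a label budget $T\ge1$. A candidate is *good* if $p_i\ge\theta$ and *acceptable* if $p_i\ge\theta-\gamma$. The trivial classifier $\alpha$ predicts no positives and counts as acceptable. The aim is to select an acceptable classifier whose reach exceeds $(1-\epsilon)R_g$ for every good candidate $g$.

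We take $\theta<1$, as is implicit in [1]. At $\theta=1$ the algorithm's strict threshold test discards even a perfect candidate after one label.

## 3. PROBLEM APPROACH

Put
$$\Lambda=\log(2mT/\delta),\qquad r_t=\sqrt{\Lambda/(2t)}.$$
Candidate $i$ has a label count $s_i$ and precision bounds $L_i,U_i$, initially $s_i=L_i=0$ and $U_i=1$. Let $\hat p_{i,t}$ be the mean of its first $t$ labels. Its $t$-th label triggers the update
$$L_i\leftarrow\max(L_i,\hat p_{i,t}-r_t),\qquad U_i\leftarrow\min(U_i,\hat p_{i,t}+r_t).\tag{1}$$

We use two standard inequalities.

**Hoeffding's inequality [4].** If $\hat p$ is the mean of $t$ independent Bernoulli($p$) variables and $r>0$, then each of the events $\hat p\ge p+r$ and $\hat p\le p-r$ has probability at most $e^{-2tr^2}$.

**Poisson tails [9].** If $Z$ is Poisson with mean $\mu$ and $0<\sigma<1$, then
$$P(Z\le\sigma\mu)\le e^{-(1-\sigma)^2\mu/2},\qquad P(Z\ge\mu/\sigma)\le e^{-(1-\sigma)^2\mu/2}.\tag{2}$$
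These follow from the Chernoff bound $e^{-\mu(a\log a-a+1)}$ for the tail beyond $a\mu$, by Taylor's theorem at $a=1$.

Let $\mathcal E$ be the event that, for all $i$ and throughout the run,
$$(L_i<p_i\ \text{ or }\ L_i=0)\qquad\text{and}\qquad(U_i>p_i\ \text{ or }\ U_i=1).$$
Suppose the labels given to each candidate $i$ form an initial segment, of length at most $T$, of an i.i.d. Bernoulli($p_i$) sequence. Hoeffding's inequality and a union bound then give
$$P(\mathcal E)\ge1-2mTe^{-\Lambda}=1-\delta.\tag{3}$$
Independence between candidates is not needed.

## 4. ALGORITHMS

The algorithm of [1] maintains the *possibly good*, *known acceptable*, *reach qualified* and *active* sets:
$$
\begin{aligned}
PG&=\{i:U_i>\theta\},\\
KA&=\{i:L_i>\theta-\gamma\},\\
RQ&=\{i\in KA: L_iN_i\ge(1-\epsilon)U_jN_j\text{ for all }j\in PG\setminus\{i\}\},\\
A&=\{i\in PG:\max((1-\epsilon)U_iN_i,\;L_iN_i)\ge LBGR\}.
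\end{aligned}
$$
Here $LBGR=\max\{L_iN_i:L_i>\theta\}$, with $\max\emptyset=-\infty$.

> **Algorithm 1** (from [1]).
>
> While $PG\ne\emptyset$ and $RQ=\emptyset$: if the sampling routine has already been called $T$ times, abstain. Otherwise call it and recompute the four sets.
>
> After the loop, select a member of $RQ$ if there is one, otherwise a member of $KA$ if there is one, and otherwise $\alpha$.

The printed pseudocode tests $|RQ|>1$ after the loop. We read this as $|RQ|>0$, as in the accompanying proof. The pseudocode also uses $\alpha$ to signal an exhausted budget, which we call abstaining. Our proofs allow any choice within $RQ$ or $KA$.

A sampling routine is *statistically valid* if it requests at most one label per call and its bounds satisfy $P(\mathcal E)\ge1-\delta$.

**THEOREM 1 (CORRECTNESS).** *Run Algorithm 1 with a statistically valid routine. With probability at least $1-\delta$, any classifier it selects is acceptable and has reach greater than $(1-\epsilon)R_g$ for every good candidate $g$.*

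*Proof.* Assume $\mathcal E$. The selected classifier $c$ is $\alpha$ or lies in $KA$, so it is acceptable. A good candidate $g$ lies in $PG$, so if one exists then $c\in RQ$ and $R_c>L_cN_c>0$. This settles the case $c=g$. Otherwise
$$R_c>L_cN_c\ge(1-\epsilon)U_gN_g\ge(1-\epsilon)R_g.\qquad\square$$

Two routines are analyzed in [1]. Both sample with replacement and use update (1).

* **Round-robin** makes repeated passes through the active candidates. On the turn of $i$, it draws uniformly from $PP_i$ and gives the label to $i$ alone.
* **Pooled-sampling-shared-label** draws uniformly from $\bigcup_{i\in A}PP_i$ and gives the label to every active candidate containing the item.

Under either routine $A$ only shrinks, because inactive candidates are not updated and $LBGR$ never decreases.

We realize pooled sampling by giving each item an independent Poisson clock of rate one. A ring counts as a draw if the item belongs to an active candidate, and is ignored otherwise. By memorylessness, each draw is uniform on the current union. An active candidate has received one label for every ring so far in its set.

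The successive items ringing in $PP_i$ are independent and uniform, as are the round-robin draws from $PP_i$. Hence both routines are statistically valid by (3).

The label bounds in [1] use $n_\gamma$, the least $t$ with $2r_t<\gamma$, and $n_\epsilon$, the least $t$ with $2r_t\le\epsilon(\theta-\gamma)$. The bounds are finite only when $0<\gamma<\theta$, which we now assume. Define
$$w=\min(\gamma,\epsilon(\theta-\gamma)),\qquad n=\lceil2\Lambda/w^2\rceil\le\max(n_\epsilon,n_\gamma).$$
Then $w<\epsilon\theta$, $w\le\theta/2$ and $n\ge6$. Also, whenever $s_i\ge1$,
$$U_i-L_i\le2r_{s_i}\le w\sqrt{n/s_i}.\tag{4}$$

Both label bounds rest on the following lemma.

**LEMMA 1 (ACTIVE RIVAL).** *Whenever the loop condition holds, some active candidate $j$ satisfies*

(a) $(1-\epsilon)U_jN_j>L_kN_k$ *for every* $k\in KA$, *and*

(b) $U_j-L_j>wU_j/\theta>w$.

*Proof.* If $KA$ is empty, any $j\in PG$ satisfies (a). Otherwise the member of $KA$ with the largest $L_kN_k$ is not in $RQ$, which again gives a $j\in PG$ satisfying (a). This $j$ is active because $LBGR$ is a maximum over a subset of $KA$.

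We have $U_j>\theta$. If (b) failed, then $L_j\ge(1-w/\theta)U_j$, so $L_j>\theta-\gamma$ and $L_j\ge(1-\epsilon)U_j$. Taking $k=j$ would contradict (a). $\square$

By (4), $n$ labels give an interval of width at most $w$. The next lemma saves one label. It is needed only for the strict inequalities stated in [1]. Using (4) in its place gives the bounds $mn$ and $mn+o(1)$ below.

**LEMMA 2 (ROUNDING).** *If $i\in PG$ and $s_i\ge n-1$, then $U_i-L_i<w$.*

*Proof.* Suppose not, and put $q=U_i-w/2>3w/2$. For $1\le t<n$, the interval $\hat p_{i,t}\pm r_t$ contains the interval $q\pm w/2$. Hence
$$|t\hat p_{i,t}-tq|\le t(r_t-w/2)\le\tfrac w2(\sqrt{nt}-t)<\tfrac w4(n-t).$$
Taking consecutive differences shows that labels $n-2$ and $n-1$ are each within $5w/4$ of $q$, so both equal $1$. Comparing $t=n-3$ with $t=n-1$ now gives $2-2q<w$. This says $U_i>1$, a contradiction. $\square$

**THEOREM 2 (SAMPLE COMPLEXITY FOR ROUND-ROBIN).** *For sufficiently large $T$, Algorithm 1 with round-robin sampling selects a classifier using at most $m(n-1)<m\max(n_\epsilon,n_\gamma)$ labels.*

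*Proof.* By the two lemmas, while the loop condition holds some active candidate has fewer than $n-1$ labels. Round-robin always serves an active candidate with the smallest count, so no count exceeds $n-1$. The algorithm therefore selects within $m(n-1)$ calls whenever $T\ge m(n-1)$, which holds for large $T$ since $n=O(\log T)$. $\square$

For pooled sampling, the bound in [1] is $m\max(n'_\epsilon,n_\gamma)$. Here $n'_\epsilon$ is $n_\epsilon$ times the ratio of the largest to the smallest $N_i$ among acceptable candidates. Since $n'_\epsilon\ge n_\epsilon$, the next theorem implies that bound. As in [1], selection within the budget holds with high probability.

**THEOREM 3 (SAMPLE COMPLEXITY FOR POOLED SAMPLING).** *Let $T$ be sufficiently large in terms of $m,\theta,\gamma,\epsilon,\delta$. Algorithm 1 with pooled sampling uses fewer than $mn\le m\max(n_\epsilon,n_\gamma)$ labels in expectation. It abstains with probability less than $mn/T$, which tends to zero as $T\to\infty$.*

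*Proof.* Put $\rho=(1-\epsilon)\theta/(\theta-w)<1$ and fix $\sigma\in(\sqrt\rho,1)$. Take $T$ large enough that $\rho n\le\sigma^2(n-1)$. Let $S_k$ be the final label count of candidate $k$, and fix an integer $t\ge n-1$.

Suppose $S_k>t$, and consider the moment just after $k$ receives its $t$-th label. The loop condition holds and $k$ is active. Lemma 2 gives $L_k>\theta-w$, so $k\in KA$. Let $j$ be the rival from Lemma 1. Its interval is wider than $w$, so $j\ne k$. Part (a) gives
$$\frac{\theta}{U_j}<\rho\,\frac{N_j}{N_k},$$
and in particular $N_j>\theta N_k$. Part (b) and (4) then give
$$s_j<n\Big(\frac\theta{U_j}\Big)^2<n\,\frac\theta{U_j}<\sigma^2t\,\frac{N_j}{N_k}.\tag{5}$$
Thus $j$ has fallen a constant factor short of its proportional share of labels.

To see that this is unlikely, let $Z_i$ count all rings in $PP_i$ up to the fixed time $u=\sigma t/N_k$. It is Poisson with mean $uN_i$. If $Z_k<t$, the moment under consideration is later than $u$, and so $Z_j\le s_j$. By (5), the event $S_k>t$ therefore implies
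$$Z_k\ge\mathbb EZ_k/\sigma\qquad\text{or}\qquad Z_j<\sigma\,\mathbb EZ_j\ \text{ for some }j\ne k\text{ with }N_j>\theta N_k.$$
These are at most $m$ events, and every mean involved is at least $\sigma\theta t$. By (2),
$$P(S_k>t)\le me^{-bt},\qquad b=(1-\sigma)^2\sigma\theta/2.\tag{6}$$
Since $n\to\infty$ with $T$, for large $T$ we obtain
$$\mathbb ES_k\le n-1+\sum_{t\ge n-1}me^{-bt}<n.$$
Every label goes to at least one candidate, so the expected number of labels is less than $mn$. Abstaining takes $T$ labels, and Markov's inequality gives the last claim. $\square$

*Remark.* The budget required by this proof can be very large when $\rho$ is near $1$. A bound of $5mn$ expected labels holds for every $T$. Indeed, (6) needs only $0<\sigma<1$, $t\ge n-1$ and $\rho n\le\sigma^2t$, so it applies with $\sigma=1/2$ to all $t\ge4n$. Using $n\ge8\Lambda/\theta^2$,
$$\mathbb ES_k\le4n+\frac{me^{-\theta n/4}}{1-e^{-\theta/16}}<4n+\frac{17}{4\theta}<5n.$$

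## 5. RELATED WORK

The problem, the algorithms and the correctness argument are due to Bennett et al. [1], who build on the elimination methods of Even-Dar et al. [3]. Their round-robin sketch already observes that a narrow interval lets the active classifier with the largest upper reach qualify. Lemma 1 develops this observation by measuring width relative to $U_j$, which is what makes it useful under unequal sampling rates. We know of no other published proof of their label bounds.

Their pooled sketch computes expected label counts after a fixed number of draws, which does not by itself bound the expected stopping time. Waiting for every candidate to reach a quota also loses the stated constant. For $m\ge2$ disjoint sets of equal size, collecting $n$ draws from each takes more than $mn$ draws on average. This is the double Dixie cup problem of Newman and Shepp [10]. Inequality (5) avoids that wait.

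The principle that a failure to stop exposes an under-sampled arm is familiar from the analysis of LUCB by Kalyanakrishnan et al. [7]. Embedding draws in Poisson processes is classical; see Holst [5]. Jain and Jamieson [6] use a discrete counterpart, filtering one uniform stream through a shrinking sampling region. They maximize true positives under a false discovery constraint and obtain gap-dependent bounds for a different algorithm. Katz-Samuels and Scott [8] and Cai and Kandasamy [2] study other forms of constrained best-arm identification.

## 6. CONCLUSION

Until Algorithm 1 stops, it has an active rival with a wide interval. Under round-robin sampling, this caps every label count. Under pooled sampling, a count can pass the same cap only if the rival has been sampled far below its expected rate. Both routines therefore satisfy the bound $m\max(n_\epsilon,n_\gamma)$ for large budgets, the first on every run and the second in expectation, whatever the sizes and overlaps of the predicted positive sets.

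## References

[1] P. N. Bennett, D. M. Chickering, C. Meek, and X. Zhu. Algorithms for active classifier selection: Maximizing recall with precision constraints. In *WSDM*, pages 711–719, 2017.

[2] T. Cai and K. Kandasamy. Constrained best arm identification with tests for feasibility. arXiv:2511.09808, 2025.

[3] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, pages 255–270, 2002.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] L. Holst. On birthday, collectors', occupancy and other classical urn problems. *International Statistical Review*, 54(1):15–27, 1986.

[6] L. Jain and K. Jamieson. A new perspective on pool-based active classification and false-discovery control. In *NeurIPS*, 2019. arXiv:2008.06555.

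[7] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, pages 655–662, 2012.

[8] J. Katz-Samuels and C. Scott. Top feasible arm identification. In *AISTATS*, 2019.

[9] M. Mitzenmacher and E. Upfal. *Probability and Computing*, Chapter 5. Cambridge University Press, 2005.

[10] D. J. Newman and L. Shepp. The double Dixie cup problem. *American Mathematical Monthly*, 67:58–61, 1960.
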